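# The Sample Complexity of Fast Iterative Hard Thresholding for Blind Super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantee for fast iterative hard thresholding via vectorized Hankel lift (FIHT-VHL) requires about $\kappa^2s^2r^2$ samples, where $r$ is the number of sources, $s$ is the subspace dimension and $\kappa$ is the condition number. We show that $O(\kappa^2sr^2\log^5n)$ samples suffice for the unmodified algorithm to recover all incoherent signals simultaneously. We also show that this is sharp up to the logarithm when $s$ is large compared with $\kappa$ and $r$. With a small constant times $\kappa^2sr^2$ samples, there is an incoherent signal on which the iterates diverge geometrically.

## 1. Introduction

In blind super-resolution one observes $r$ point sources, each blurred by its own unknown point spread function. If these functions lie in the range of a known matrix $B\in\mathbb C^{n\times s}$ with rows $b_j^*$, the samples are
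$$
y_j=b_j^*x_j,\qquad x_j=\sum_{k=1}^r d_kh_ke^{-2\pi\imath\tau_kj},\qquad j=0,\dots,n-1. \tag{1.1}
$$
The locations $\tau_k$, the amplitudes $d_k\ne0$ and the unit vectors $h_k\in\mathbb C^s$ are unknown. We write $y=\mathcal A(X^\natural)$, where $X^\natural=[x_0,\dots,x_{n-1}]$ is the matrix to be recovered.

Let $n=2N-1\ge3$, and let $D_j$ be the $N\times N$ indicator matrix of the antidiagonal $i+k=j$. The vectorized Hankel lift [2] is
$$
\mathcal H(X)=\sum_jD_j\otimes x_j\in\mathbb C^{sN\times N}.
$$
The matrix $Z^\natural=\mathcal H(X^\natural)$ has rank at most $r$. Zhu, Chen and Gao [1] used this structure to design FIHT-VHL. Their convergence theorem requires $n$ to be of order $\kappa^2s^2r^2\log^2(sn)$, where $\kappa$ is the condition number of $Z^\natural$.

There are only about $sr$ unknowns. We ask how much of the excess belongs to the algorithm and how much to its analysis. We answer this for uniform recovery, where one draw of $B$ must work for all signals. One factor $s$ can be removed, while $\kappa^2$ and $r^2$ are both necessary.

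The obstruction is specific to this algorithm and this lift. A unit gradient step multiplies one direction in the corner of the Hankel matrix by $1-s$, and antidiagonal averaging does not damp it. If the initialization misses a source, the unused rank can settle in that corner and stay there.

**Related works:** Convex methods recover a fixed signal from $sr$ samples up to logarithms [2, 3]. The guarantees for projected, vanilla and scaled gradient descent on the same lift require at least $\kappa^2s^2r^2$ samples [4, 5]. FIHT was introduced for Hankel completion in [6]. For dense Gaussian measurements of a scalar signal, Wu et al. [7] prove bounds of order $\kappa^2r^2$, and $\kappa^2r$ with resampling, up to logarithms. All of these are sufficient conditions.

The closest lower bound we know is due to Cai, Lu and You [8]. They show that the spectral estimator in matrix completion needs an extra factor $\kappa^2$ of samples to enter the neighborhood used in their local analysis. Such a bound leaves open whether later iterations repair the initial error. Ours concerns the whole trajectory.

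Our upper bound uses two known ideas: unregularized iterates can remain incoherent [9], and it helps to track the error in spectral norm [10]. We implement them deterministically with the atomic norm of [3]. The lower bound uses standard Gaussian resampling and decoupling by partitions [11].

**Organization:** Section 2 recalls the algorithm and Section 3 states the results. Section 4 constructs the divergent instance. Section 5 contains the proofs, and Section 6 concludes.

**Notations and preliminaries:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The vector $e_0$ is the first basis vector of $\mathbb C^N$, and $C,c$ are positive absolute constants. Antidiagonal $j$ has $w_j=\min(j+1,n-j)$ blocks, and $\mathcal H^\dagger$ averages them. For $U,V$ with orthonormal columns, put $P_U=UU^*$ and $P_U^\perp=I-P_U$. The projection onto the associated tangent space $\mathfrak T$ is
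$$
\mathcal P_{\mathfrak T}M=M-P_U^\perp MP_V^\perp=MP_V+P_UMP_V^\perp .
$$

We use the matrix Bernstein inequality [12]. Let $X_j$ be independent centered $d_1\times d_2$ matrices with $\|X_j\|\le R_0$. If $\sum\mathbb EX_jX_j^*$ and $\sum\mathbb EX_j^*X_j$ have norm at most $v$, then
$$
\mathbb P\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+R_0t/3}\Big).
$$
Suprema of trigonometric polynomials of degree at most $n$ are handled by a union bound over $O(n)$ equispaced points, which loses at most a factor two.

## 2. Fast Iterative Hard Thresholding via Vectorized Hankel Lift

We study the algorithm of [1] with the unit step size used in its convergence theorem. Let $\mathcal T_r$ be the rank-$r$ truncated SVD, with ties broken arbitrarily. Let $U_t,V_t$ be the singular vectors retained in forming $Z^t$, and let $\mathfrak T_t$ be their tangent space.

> **Algorithm 1 (FIHT-VHL).** Set $Z^0=\mathcal T_r\mathcal H\mathcal A^*(y)$. For $t=0,1,\dots$, compute
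> $$X^t=\mathcal H^\dagger(Z^t),\qquad Z^{t+1}=\mathcal T_r\mathcal P_{\mathfrak T_t}\mathcal H\big(X^t-\mathcal A^*(\mathcal A(X^t)-y)\big).$$

Put $\mathcal E=\mathcal H(\mathcal A^*\mathcal A-\mathcal I)\mathcal H^\dagger$ and $Y=\mathcal H\mathcal A^*(y)=Z^\natural+\mathcal EZ^\natural$. The iteration becomes
$$
Z^{t+1}=\mathcal T_r\mathcal P_{\mathfrak T_t}(Y-\mathcal EZ^t)
=\mathcal T_r\mathcal P_{\mathfrak T_t}\big(Z^\natural-\mathcal E(Z^t-Z^\natural)\big). \tag{2.1}
$$

## 3. Main Results

We make one assumption on the subspace and one on the sources.

**Assumption 3.1.** The vectors $b_j$ are independent, $\mathbb Eb_jb_j^*=I_s$, and $\|b_j\|^2\le\mu_0s$.

**Remark 3.1.** This is implied by the entrywise assumption of [1]. It holds with $\mu_0=1$ for random DFT rows and for vectors uniform on the sphere of radius $\sqrt s$.

**Assumption 3.2.** The $N\times r$ Vandermonde matrix $[e^{-2\pi\imath\tau_kj}]$ has smallest singular value at least $\sqrt{N/\mu_1}$.

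**Remark 3.2.** This is the assumption of [2]. It is stronger than the singular vector incoherence used in [1]. It holds with $\mu_1=O(1)$ when the wrap-around separation is at least $2/N$ [13].

Write $\sigma_k=\sigma_k(Z^\natural)$. We call $X^\natural$ *$(\mu_1,\kappa)$-admissible* if it has the form (1.1), satisfies Assumption 3.2, and has $\sigma_1/\sigma_r\le\kappa$.

**Theorem 3.1 (Convergence).** *Suppose that Assumption 3.1 holds and*
$$
n\ge C\kappa^2\mu_0\mu_1sr^2\log^5n .
$$
*With probability at least $1-n^{-2}$, for every $(\mu_1,\kappa)$-admissible $X^\natural$ and every $t\ge0$,*
$$
\|X^t-X^\natural\|_F\le2^{-t}\|Z^\natural\|_F .
$$

**Theorem 3.2 (Divergence).** *Let the $b_j$ be independent and uniform on the sphere of radius $\sqrt s$ in $\mathbb C^s$. Suppose that $r\ge4$ and*
$$
Csr^2\le n\le\min\Big\{c\kappa^2sr^2,\ \frac{s^2}{(r\log n)^{C}}\Big\}. \tag{3.1}
$$
*With probability at least $1-n^{-2}$, there is a $(25,\kappa)$-admissible $X^\natural$ for which*
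$$
\|X^t\|_F\ge s(s-1)^t\qquad\text{for all }t\ge1 .
$$

**Remark 3.3.** For $C\le\kappa^2\le s/(r\log n)^{C}$, the two theorems determine the uniform sample complexity as $\kappa^2sr^2$, up to the factor $\log^5n$. Taking $\kappa$ large also shows that, for fixed $r$, any uniform guarantee independent of $\kappa$ needs $s^2$ samples up to logarithms.

**Remark 3.4.** The failure is due to the algorithm. Once $n\ge C\mu_0\mu_1sr^2\log^5n$, the data determine the signal among all admissible ones, whatever $\kappa$ is. This is proved in Section 5.2.

**Remark 3.5.** The signal in Theorem 3.2 depends on $B$, as Theorem 3.1 permits. We do not prove a lower bound for a signal fixed independently of $B$, or for the line search used in the experiments of [1].

## 4. A Divergent Instance

Write $b_j=\sqrt s\,g_j/\|g_j\|$ with independent standard complex Gaussian vectors $g_j$. Condition on $g_0$, put $p=b_0/\sqrt s$, and fix a unit vector $q\perp p$. For $j\ge1$ let $\gamma_j=q^*g_j$. Let $G$ have as its columns the projections of $g_1,\dots,g_{n-1}$ onto $\{p,q\}^\perp$. With $R=r-3$, define
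$$
f_j=(e^{-2\pi\imath kj/N})_{k=1}^R,\qquad
Q=[\gamma_1f_1,\dots,\gamma_{n-1}f_{n-1}],\qquad
\Gamma=GQ^*(QQ^*)^{-1/2}.
$$
The signal is
$$
x_j=\tilde x_j-\varepsilon q,\qquad \tilde x_j=a_jp+s^{-1/2}\Gamma f_j, \tag{4.1}
$$
where
$$
a_j=e^{4\pi\imath j/N}\big(1+e^{-\imath\pi j/(2N)}\big),\qquad \varepsilon=R\sqrt{s/n}.
$$

Its three parts have different roles.

- The term $-\varepsilon q$ is a weak source at location $0$.
- The columns of $\Gamma$ give $R$ sources at $1/N,\dots,R/N$. Each is slightly correlated with $B$, and these correlations add up to cancel the weak source in the data. This produces the factor $r^2$.
- The term $a_jp$ is a pair of sources at $-2/N$ and $-7/(4N)$. It draws the unused singular vector of $Y$ to the first column.

## 5. Proof of Main Results

We state four auxiliary lemmas, deduce the theorems, and then prove the lemmas.

For $F=\mathcal H([\zeta_j])$, put
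$$
\hat\zeta(\theta)=\sum_j\zeta_je^{-\imath j\theta},\qquad \phi(F)=\sup_\theta\|\hat\zeta(\theta)\|.
$$
Let $\psi_\theta=N^{-1/2}(e^{\imath k\theta})_{k=0}^{N-1}$. On $\mathbb C^N\otimes\mathbb C^d$, with $d\in\{1,s\}$, define the atomic norm
$$
\|u\|_A=\inf\Big\{\sum_l\|p_l\|:u=\sum_l\psi_{\theta_l}\otimes p_l\Big\}.
$$
For a matrix, put $\|M\|_A=\sup_{\|v\|\le1}\|Mv\|_A$. Then $\|MM'\|_A\le\|M\|_A\|M'\|$, and each block row of $M$ has spectral norm at most $\|M\|_A/\sqrt N$.

Fourier inversion gives
$$
F=\frac N{2\pi}\int_0^{2\pi}(\psi_\theta\otimes\hat\zeta(\theta))\psi_\theta^{\mathsf T}\,d\theta .
$$
Parseval's identity and the $L^1$ bound for the Dirichlet kernel therefore give, with an absolute $C_0\ge1$,
$$
\|F\|\le\phi(F),\qquad \|FM\|_A\le C_0\log n\cdot\phi(F)\|M\|_A. \tag{5.1}
$$
The second bound also holds for $F^*$ in place of $F$.

Under Assumption 3.2, $\|\sum_kz_k\psi_{-2\pi\tau_k}\otimes h_k\|^2\ge\|z\|^2/\mu_1$, and the same holds without the $h_k$. Hence the singular vectors of $Z^\natural$ satisfy
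$$
\|U^\natural\|_A,\ \|V^\natural\|_A\le\nu:=\sqrt{\mu_1r}. \tag{5.2}
$$

For each power of two $J\le N$, split $\{j:J\le w_j<2J\}$ into its parts with $j<N$ and $j\ge N$. This gives $O(\log n)$ intervals $I$. Let $\mathcal E_I$ be the part of $\mathcal E$ acting on the antidiagonals in $I$. Then $\mathcal E_IM$ depends only on the submatrix $M_I$ formed by the first, respectively last, $\min(2J,N)$ block rows and columns.

**Lemma 5.1.** *Suppose that Assumption 3.1 holds and $s\le n$. Put $L=\mu_0s\log n$. With probability at least $1-n^{-3}$, for all $I$ and $M$,*
$$
\phi(\mathcal E_IM)\le C\big(\sqrt{L/J}+L/J\big)\|M_I\|_* .
$$

Put $\nu'=8C_0\nu\log n$. A rank-$r$ matrix $Z=U\Sigma V^*$ is called *$\rho$-close* if $\Delta=Z-Z^\natural$ satisfies
$$
\|\Delta\|\le\rho,\qquad \|\Delta\|_A,\ \|\Delta^*\|_A\le\nu'\rho .
$$

**Lemma 5.2.** *Suppose that $\delta:=C(\mu_0\mu_1sr^2\log^5n/n)^{1/2}\le1$. On the event of Lemma 5.1, every admissible signal satisfies $\phi(\mathcal EZ^\natural)\le\delta\sigma_1/\log n$. Moreover, if $Z$ is $\rho$-close and $\|U\|_A,\|V\|_A\le2\nu$, then $\phi(\mathcal E\Delta)\le\delta\rho$.*

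The other two lemmas concern the setting of Theorem 3.2. There, $a\lesssim b$ means $a\le(r\log n)^{C'}b$ for an absolute $C'$. The constant $C$ in (3.1) is chosen last. Thus any quantity that is $\lesssim\sqrt n/s$, and in particular any that is $\lesssim s^{-1/2}$, can be taken below a prescribed absolute constant.

The matrices $E_j=D_j\otimes b_j/\sqrt{sw_j}$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and put $\lambda=s-1$. Then
$$
\mathcal E=\lambda\Pi-(\mathcal H\mathcal H^\dagger-\Pi), \tag{5.3}
$$
where the operator in parentheses is an orthogonal projection whose range is orthogonal to that of $\Pi$.

**Lemma 5.3.** *Fix an absolute constant $\eta\in(0,1/4)$. With probability at least $1-n^{-3}$, the signal (4.1) is $(25,\kappa)$-admissible and*
$$
\|B\|\lesssim\sqrt n,\qquad\max_{j\ge1}|y_j|\lesssim1,\qquad\|P_{V_0}^\perp e_0\|^2\le5\eta .
$$

**Lemma 5.4.** *Outside an event of probability $n^{-3}$, the conclusion of Lemma 5.1 implies the following. For every $S=U\Sigma V^*$ of rank at most $r$ with tangent space $\mathfrak T$ and $z=\langle E_0,S\rangle\ne0$,*
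$$
\|E_0-\mathcal P_{\mathfrak T}E_0\|_F\le\frac{9\,\|S-zE_0\|_F\,\|S-\Pi S\|_F}{|z|^2}.
$$

**Proof of Theorem 3.1.** We work on the event of Lemma 5.1, which does not depend on the signal. By hypothesis, $\delta\kappa$ is a sufficiently small constant.

We use two perturbation bounds. First, if $\|\Delta\|\le\sigma_r/2$, the identity $U=P_{U^\natural}U+P_{U^\natural}^\perp\Delta V\Sigma^{-1}$ gives
$$
\|U\|_A\le\nu+\frac2{\sigma_r}\big(\|\Delta V\|_A+\nu\|\Delta\|\big). \tag{5.4}
$$
Second, if $Z=\mathcal T_r(Z^\natural+K)$, then $\Delta=KP_V-Z^\natural P_V^\perp$, and Weyl's inequality gives $\|Z^\natural P_V^\perp\|\le2\|K\|$. We have
$$
\|\Delta\|\le2\|K\|,\qquad\|\Delta\|_A\le\|KV\|_A+2\nu\|K\|. \tag{5.5}
$$
Both bounds have symmetric versions for the adjoints.

For the initialization, $K=\mathcal EZ^\natural$ and $\phi(K)\le\phi_0:=\delta\kappa\sigma_r/\log n$. Since $\Delta V_0=KV_0$, (5.1) and (5.4) give
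$$
\|U_0\|_A\le\nu+2C_0\delta\kappa\|V_0\|_A+4\delta\kappa\nu .
$$
The same holds with $U_0$ and $V_0$ exchanged, so both norms are at most $2\nu$. By (5.1) and (5.5), $Z^0$ is $\rho_0$-close with $\rho_0=2\phi_0$.

Now suppose that $Z^t$ is $\rho$-close for some $\rho\le\rho_0$. By (5.4), $\|U_t\|_A,\|V_t\|_A\le2\nu$. Lemma 5.2 gives $\phi(F)\le\delta\rho$ for $F=\mathcal E\Delta$. By (2.1), $Z^{t+1}=\mathcal T_r(Z^\natural+K)$ with
$$
K=-\mathcal P_{\mathfrak T_t}F-P_{U_t}^\perp Z^\natural P_{V_t}^\perp
=-\mathcal P_{\mathfrak T_t}F-P_{U_t}^\perp\Delta(Z^\natural)^\dagger\Delta P_{V_t}^\perp .
$$
Using (5.1) for the first term, we obtain
$$
\|K\|\le(2\delta+\rho/\sigma_r)\rho,\qquad
\|K\|_A,\ \|K^*\|_A\le(\delta+2\rho/\sigma_r)\nu'\rho .
$$
Since $\delta$ and $\rho/\sigma_r$ are at most $1/20$, (5.5) shows that $Z^{t+1}$ is $(\rho/2)$-close. By induction,
$$
\|X^t-X^\natural\|_F\le\|Z^t-Z^\natural\|_F\le\sqrt{2r}\,2^{-t}\rho_0\le2^{-t}\|Z^\natural\|_F .\qquad\square
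$$

**Proof of Theorem 3.2.** We work on the events of Lemmas 5.1, 5.3 and 5.4. Put
$$
S^t=\frac{Z^t}{2s(-\lambda)^t},\qquad z_t=\langle E_0,S^t\rangle .
$$
We show that $S^1$ is close to $E_0$, and then that $|z_t|$ stays close to one.

*The first iteration.* Since $y_0=2\sqrt s$, we have $Y=2sE_0+Y'$, where $Y'$ contains the antidiagonals $j\ge1$. Let $W=\mathcal P_{\mathfrak T_0}(Y-\mathcal EZ^0)$. From $Z^0=YP_{V_0}$ and $\mathcal EE_0=\lambda E_0$,
$$
W+2s\lambda E_0=2s\lambda(E_0-\mathcal P_{\mathfrak T_0}E_0)
+2s\mathcal P_{\mathfrak T_0}\mathcal E(E_0P_{V_0}^\perp)
+\mathcal P_{\mathfrak T_0}\big(Y-\mathcal E(Y'P_{V_0})\big).
$$
By Lemma 5.3 and (5.3), each of the first two terms has Frobenius norm at most $2s\lambda\sqrt{5\eta}$.

For the third term, $\|Y\|\le\phi(Y)\le\|B\|\|y\|\lesssim n$. Each block row of $Y'$ has norm at most $\|B\|\max_{j\ge1}|y_j|\lesssim\sqrt n$. Hence $\|(Y'P_{V_0})_I\|_*\lesssim\sqrt{Jn}$, and Lemma 5.1 gives $\|\mathcal E(Y'P_{V_0})\|\lesssim s\sqrt n$. Since $\|\mathcal P_{\mathfrak T}M\|_F\le2\sqrt r\|M\|$, the third term is $\lesssim s\sqrt n$.

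Thus $\|W+2s\lambda E_0\|_F\le5\sqrt\eta\cdot2s\lambda$. Truncation at most doubles the distance to a rank-one matrix, so
$$
\|S^1-E_0\|_F\le10\sqrt\eta. \tag{5.6}
$$

*Later iterations.* For $t\ge1$, (2.1) reads
$$
S^{t+1}=\mathcal T_r(W_t),\qquad W_t=S^t-\mathcal P_{\mathfrak T_t}H_t+Y_t,
$$
where
$$
H_t=S^t-\lambda^{-1}\mathcal ES^t,\qquad Y_t=\frac{\mathcal P_{\mathfrak T_t}Y}{2s(-\lambda)^{t+1}}.
$$
Put $m_t=\|S^t-\Pi S^t\|_F$ and $\beta_t=\|Y_t\|_F$. Then $\sum_{t\ge1}\beta_t\lesssim n/s^3$, so this sum is at most $\eta$. By (5.3), $H_t\perp E_0$ and $\|H_t\|_F\le2m_t$.

Suppose that, for a small absolute constant $\eta'\ge\eta$,
$$
|z_t|\ge\tfrac12,\qquad\|S^t\|_F\le2,\qquad\|S^t-z_tE_0\|_F\le\eta'. \tag{5.7}
$$
By (5.3), $\|\lambda^{-1}\mathcal ES^t\|_F^2\le\|S^t\|_F^2-m_t^2/2$. Projection and truncation do not increase the Frobenius norm, so
$$
\|S^{t+1}\|_F\le\|S^t\|_F-m_t^2/8+\beta_t. \tag{5.8}
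$$

By optimality of the truncation,
$$
\|W_t-S^{t+1}\|_F\le\|W_t-S^t\|_F\le2m_t+\beta_t .
$$
Since $m_t,\beta_t\le\eta'$, it follows that
$$
m_{t+1}\le5m_t+2\beta_t,\qquad |z_{t+1}|\ge\tfrac14,\qquad \|S^{t+1}-z_{t+1}E_0\|_F\le7\eta'.
$$
The residual $W_t-S^{t+1}$ is orthogonal to $\mathfrak T_{t+1}$. Therefore
$$
z_{t+1}-z_t=\langle E_0-\mathcal P_{\mathfrak T_t}E_0,H_t\rangle+\langle E_0,Y_t\rangle
-\langle E_0-\mathcal P_{\mathfrak T_{t+1}}E_0,W_t-S^{t+1}\rangle .
$$
Applying Lemma 5.4 to $S^t$ and $S^{t+1}$, and fixing $\eta'$ small enough, gives
$$
|z_{t+1}-z_t|\le\beta_t+C\eta'(m_t+\beta_t)^2\le m_t^2/16+2\beta_t .
$$
Together with (5.8), this yields
$$
2|z_{t+1}|-\|S^{t+1}\|_F\ge2|z_t|-\|S^t\|_F-5\beta_t. \tag{5.9}
$$

Suppose that (5.7) holds at all times $1,\dots,t-1$. Summing (5.8) and (5.9), starting from (5.6), gives
$$
\|S^t\|_F\le1+11\sqrt\eta,\qquad|z_t|\ge2|z_t|-\|S^t\|_F\ge1-35\sqrt\eta .
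$$
Hence $\|S^t-z_tE_0\|_F^2\le92\sqrt\eta$. If $\eta$ is small enough in terms of $\eta'$, then (5.7) holds at time $t$, and by induction at all times.

Finally, $w_0=1$, so the first column of $X^t$ is the corner block of $Z^t$. Its norm is at least $2s\lambda^t|z_t|\ge s\lambda^t$. $\square$

### 5.1. Proof of Lemma 5.1

The matrices $b_jb_j^*-I$ are centered, have norm at most $\mu_0s$, and have second moment at most $\mu_0sI$. An interval $I$ has at most $J$ elements, each with $w_j\ge J$. Matrix Bernstein therefore gives, for all $I$,
$$
\delta_I:=\sup_\theta\Big\|\sum_{j\in I}\frac{e^{\imath j\theta}}{w_j}(b_jb_j^*-I)\Big\|\le C\big(\sqrt{L/J}+L/J\big).
$$
For $M=uv^{\mathsf T}$, the sum of the blocks on antidiagonal $j$ is $\frac1{2\pi}\int\hat u(\theta)\hat v(\theta)e^{\imath j\theta}d\theta$. Hence
$$
\phi(\mathcal E_IM)\le\frac{\delta_I}{2\pi}\int\|\hat u\||\hat v|\,d\theta\le\delta_I\|u\|\|v\|.
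$$
Apply this to each term of the SVD of $M_I$, padded with zeros. $\square$

### 5.2. Proof of Lemma 5.2

Every column of $\Delta$ has norm at most $\nu'\rho/\sqrt N$. Since $P_{U^\natural}^\perp\Delta P_V^\perp=0$,
$$
\Delta=P_{U^\natural}\Delta+\Delta P_V-P_{U^\natural}\Delta P_V. \tag{5.10}
$$
Each block of a product $MM'^*$ has norm at most $\|M\|_A\|M'\|_A/N$. Thus each block of $\Delta$ has norm at most $5\nu\nu'\rho/N$. As $\Delta$ has rank at most $2r$,
$$
\|\Delta_I\|_*\le C\sqrt r\,\nu'\rho\,\min\big\{\sqrt{J/N},\ \nu J/N\big\}.
$$
In Lemma 5.1, use the first bound for the term $\sqrt{L/J}$ and the second for the term $L/J$. Summing over $I$ gives
$$
\phi(\mathcal E\Delta)\le C\log n\cdot\sqrt r\,\nu'\rho\big(\sqrt{L/N}+\nu L/N\big)\le\delta\rho ,
$$
because $\delta\le1$ implies $\nu^2L\le N$. The same argument applies to $Z^\natural$ with $\nu\sigma_1$ in place of $\nu'\rho$, which saves one logarithm. $\square$

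To prove Remark 3.4, let $Z$ be the lift of another admissible signal with the same data. Then $\Delta$ is a vectorized Hankel matrix and $\mathcal E\Delta=-\Delta$. By (5.1), (5.2) and (5.10), $Z$ is $\phi(\Delta)$-close. Thus $\phi(\Delta)\le\delta\phi(\Delta)$, and $\Delta=0$ when $\delta<1$.

### 5.3. Proof of Lemma 5.3

We use $O(n)$ probabilistic estimates, each with failure probability at most $n^{-10}$.

**Step 1: resampling.** The matrix $\hat Q=(QQ^*)^{-1/2}Q$ has orthonormal rows. Given the $\gamma_j$, the matrix $\Gamma=G\hat Q^*$ has independent standard Gaussian columns in $\{p,q\}^\perp$, and it is independent of $G(I-\hat Q^*\hat Q)$.

Let $\tilde\Gamma$ be a copy of $\Gamma$ independent of everything else. For $j\ge1$ put
$$
\Phi=(\Gamma-\tilde\Gamma)(QQ^*)^{-1/2},\quad u_j=\Phi f_j,\quad
\tilde g_j=g_j-\gamma_ju_j,\quad\tilde b_j=\sqrt s\,\frac{\tilde g_j}{\|\tilde g_j\|}.
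$$
This replaces $G$ by $\tilde\Gamma\hat Q+G(I-\hat Q^*\hat Q)$. Hence the $\tilde g_j$ are independent standard Gaussian vectors, and they are independent of $\Gamma$.

Let $P$ be the projection onto the span of $p$, $q$ and the columns of $\Gamma$. It has rank $r-1$. Gaussian tail bounds and Bernstein's inequality for subexponential variables [14] give
$$
\begin{gathered}
\|QQ^*-nI\|\lesssim\sqrt n,\qquad
\|\Gamma^*\Gamma-sI\|+\|\tilde\Gamma^*\tilde\Gamma-sI\|+\|\tilde\Gamma^*\Gamma\|\lesssim\sqrt s,\\
\|g_j\|^2,\|\tilde g_j\|^2\in[s/2,2s],\qquad\|P\tilde g_j\|\lesssim1,\qquad\|\tilde\Gamma^*g_j\|\lesssim\sqrt s .
\end{gathered}\tag{5.11}
$$
Matrix Bernstein gives $\|B\|\lesssim\sqrt n$ and the first bound below. The second follows, given $\Gamma$, from the scalar inequality applied to each coordinate in the range of $P$:
$$
\begin{aligned}
\sup_\theta\Big\|\sum_{j\ge1}e^{\imath j\theta}(\tilde b_j\tilde b_j^*-I)\Big\|&\lesssim\sqrt{sn},\\
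\sup_\theta\Big\|\sum_{j\ge1}e^{\imath j\theta}P(\tilde b_j\tilde b_j^*-I)\tilde x_j\Big\|&\lesssim\sqrt n .
\end{aligned}\tag{5.12}
$$

**Step 2: admissibility.** All locations except $-7/(4N)$ lie on the grid $\mathbb Z/N$, so their normalized Vandermonde columns are orthonormal. The remaining column has inner product of modulus at least $\sin(3\pi/4)/(3\pi/4)>0.3$ with the column of the unused grid point $-1/N$. The normalized Gram matrix therefore has spectrum in $[1-\sqrt{0.91},2]\subset[1/25,2]$.

By (5.11), the amplitudes other than $\varepsilon$ have modulus in $[1/2,2]$. Also $\varepsilon\le1/2$. The Vandermonde factorization gives
$$
\sigma_1/\sigma_r\le100/\varepsilon\le400\sqrt{n/(sr^2)}\le\kappa .
$$
Likewise, $\tilde Z=\mathcal H([\tilde x_j])$ has rank $r-1$ and $\sigma_{r-1}(\tilde Z)\ge N/50$.

**Step 3: cancellation of the weak source.** Put
$$
\Omega=s^{-1/2}\Phi^*\Gamma-\sqrt{s/n}\,I,\qquad\omega_j=f_j^*\Omega f_j .
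$$
By (5.11), $\|\Phi\|\lesssim\sqrt{s/n}$ and $\|\Omega\|\lesssim n^{-1/2}$. Since $\|f_j\|^2=R$, we have $u_j^*\tilde x_j=\varepsilon+\omega_j$. Consequently,
$$
g_j^*x_j=\tilde g_j^*\tilde x_j+\bar\gamma_j(u_j^*\tilde x_j-\varepsilon)=\tilde g_j^*(\tilde x_j+\omega_jq).
$$
In particular, $|y_j|\lesssim1$ for $j\ge1$.

Let $\varrho_j=1-\|g_j\|^2/\|\tilde g_j\|^2$. By (5.11), both $\Gamma^*\tilde g_j$ and $\tilde\Gamma^*\tilde g_j=\tilde\Gamma^*g_j-\gamma_j\tilde\Gamma^*u_j$ have norm $\lesssim\sqrt s$. Thus $|\tilde g_j^*u_j|\lesssim\sqrt{s/n}$ and $|\varrho_j|\lesssim(sn)^{-1/2}$.

Since $g_j=(I+u_jq^*)\tilde g_j$, we have the exact identity
$$
\begin{aligned}
b_jy_j={}&\tilde b_j\tilde b_j^*\tilde x_j+\omega_jq\\
&+\omega_j(\tilde b_j\tilde b_j^*-I)q+u_jq^*\tilde b_j\tilde b_j^*\tilde x_j
+\omega_j|q^*\tilde b_j|^2u_j+\varrho_jy_jb_j .
\end{aligned}
$$
The lift of each sequence in the second line has $\phi\lesssim\sqrt s$:

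1. The sequence $\omega_j$ is a sum of $R^2$ exponentials with coefficients $\lesssim n^{-1/2}$, so the first bound in (5.12) applies.
2. We have $u_j=\Phi f_j$ and $q^*\tilde x_j=0$, so the second bound in (5.12) applies.
3. Each term has norm $\lesssim\sqrt s/n$, so the triangle inequality suffices.
4. Here $\phi\le\|B\|(\sum_{j\ge1}|\varrho_jy_j|^2)^{1/2}\lesssim\sqrt{n/s}\le\sqrt s$.

Split $Y=Y_\parallel+Y_\perp$, where $Y_\parallel=(I\otimes P)Y$. Let $\Xi=\mathcal H([\xi_j])$, with $\xi_0=0$ and $\xi_j=(\tilde b_j^*\tilde x_j)(I-P)\tilde b_j$ for $j\ge1$. The preceding estimates, (5.12) and $\sum_j|\omega_j|\lesssim\sqrt n$ give
$$
\|Y_\parallel-\tilde Z-2sE_0\|\lesssim\sqrt n,\qquad
\|Y_\perp-\Xi\|\lesssim\sqrt s,\qquad\|\Xi\|\lesssim\sqrt{sn}. \tag{5.13}
$$

**Step 4: the Gram matrix of $Y_\perp$.** Put $\alpha_k=(\Xi^*\Xi)_{kk}$ and $\Lambda=\operatorname{diag}(\eta s^2+sk)_{k=0}^{N-1}$. We claim that
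$$
\alpha_0I-4\Lambda\preceq Y_\perp^*Y_\perp\preceq(\alpha_0+\eta s^2)I. \tag{5.14}
$$

*Diagonal part.* We have
$$
\alpha_0-\alpha_k=\sum_{j<k}\big(\|\xi_j\|^2-\|\xi_{j+N}\|^2\big).
$$
Given $\Gamma$, the variables $\|\xi_j\|^2$, $j\ge1$, are independent with subexponential norm $\lesssim s$. Their means are $\bar s\|\tilde x_j\|^2$, where $\bar s=s(s-r+1)/(s+1)\in[s/2,s]$. Since $f_j$ has period $N$, for $j<N$,
$$
\|\tilde x_j\|^2-\|\tilde x_{j+N}\|^2=2\cos\frac{\pi j}{2N}+2\sin\frac{\pi j}{2N}\in[2,3].
$$
Thus $\alpha_0-\alpha_k$ lies within a distance $\lesssim s\sqrt k$ of $[sk,3sk]$, including the error from $\xi_0=0$. By the arithmetic–geometric mean inequality, this distance is at most $\Lambda_{kk}/4$. Hence
$$
\alpha_0I-\tfrac{13}4\Lambda\preceq\operatorname{diag}(\alpha_k)\preceq(\alpha_0+\eta s^2)I-\tfrac34\Lambda. \tag{5.15}
$$

*Off-diagonal part.* Call this part $O$, and put $M_j=D_j\Lambda^{-1/2}$. Then
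$$
\Lambda^{-1/2}O\Lambda^{-1/2}=\sum_{j\ne j'}\xi_j^*\xi_{j'}M_j^*M_{j'},
$$
and
$$
\|M_j\|\lesssim\frac1s,\qquad
\Big\|\sum_jM_j^*M_j\Big\|=N\|\Lambda^{-1}\|\lesssim\frac n{s^2},\qquad
\Big\|\sum_jM_jM_j^*\Big\|=\operatorname{tr}\Lambda^{-1}\lesssim\frac1s .
$$
Condition on $\Gamma$ and all $P\tilde b_j$, with $|\tilde b_j^*\tilde x_j|\lesssim1$. The $\xi_j$ are then independent and uniform on spheres in the kernel of $P$. They are centered, with $\|\xi_j\|^2\lesssim s$ and $\|\mathbb E\xi_j\xi_j^*\|\lesssim1$.

For an index set $\mathcal J$, let
$$
A_{\mathcal J}=\sum_{j\in\mathcal J}M_j\otimes\xi_j,\qquad
A'_{\mathcal J}=\sum_{j\in\mathcal J}M_j\otimes\xi_j^{\mathsf T}.
$$
Matrix Bernstein gives $\|A_{\mathcal J}\|\lesssim\sqrt{n/s}$ and $\|A'_{\mathcal J}\|\lesssim1$. Given the $\xi_j$ with $j\in\mathcal J$, the matrix $A_{\mathcal J^c}^*A_{\mathcal J}$ is a sum of the independent centered terms
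$$
T_j=(M_j\otimes\xi_j)^*A_{\mathcal J}=M_j^*A'_{\mathcal J}(I\otimes\bar\xi_j),\qquad j\notin\mathcal J .
$$
The first expression gives $\|T_j\|\lesssim\sqrt n/s$ and $\|\sum\mathbb ET_j^*T_j\|\lesssim n/s^2$. The second gives $\|\sum\mathbb ET_jT_j^*\|\lesssim n/s^2$. Therefore $\|A_{\mathcal J^c}^*A_{\mathcal J}\|\lesssim\sqrt n/s$.

For each subset of the $\lceil\log_2n\rceil$ binary digit positions, let $\mathcal J$ consist of the indices whose digits in that subset have odd sum. There are at most $2n$ such partitions, and exactly half of them separate any given pair $j\ne j'$. Hence $\Lambda^{-1/2}O\Lambda^{-1/2}$ is twice the average of $A_{\mathcal J^c}^*A_{\mathcal J}+A_{\mathcal J}^*A_{\mathcal J^c}$, and its norm is $\lesssim\sqrt n/s$.

By (5.13), also $\|Y_\perp^*Y_\perp-\Xi^*\Xi\|\lesssim s\sqrt n$. This difference and $O$ together lie between $-\Lambda/2$ and $\Lambda/2$. With (5.15), this proves (5.14).

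**Step 5: localization.** Let $\tilde U,\tilde V$ be the singular vectors of $\tilde Z$. By (5.2),
$$
\|P_{\tilde V}e_0\|,\ \|P_{\tilde U}(e_0\otimes p)\|\le\chi:=5\sqrt{r/N}\le\eta .
$$
Take a unit vector $v$ in the $r$-dimensional span of $\tilde V$ and $e_0$, and put $\ell=\|P_{\tilde V}v\|$. Then $v=P_{\tilde V}v+zP_{\tilde V}^\perp e_0$ with $|z|\le2$. Writing $v_0=e_0^*v$, we get
$$
1-|v_0|^2\le2\ell^2+8\chi^2,\qquad v^*\Lambda v\le\eta s^2+sN(1-|v_0|^2).
$$
The first error in (5.13) is at most $\eta s$. Using $\|a+b\|^2\ge(1-\eta)\|a\|^2-\|b\|^2/\eta$, and the near orthogonality of $\tilde Zv$ and $e_0\otimes p$, we obtain
$$
\|Y_\parallel v\|^2\ge(1-2\eta)\Big(\frac{N^2\ell^2}{2500}+4s^2|v_0|^2\Big)-\eta s^2 .
$$
Adding the lower bound in (5.14) gives
$$
\begin{aligned}
\|Yv\|^2&\ge\alpha_0+(4-13\eta)s^2+\frac{N^2\ell^2}{5000}-8sN(2\ell^2+8\chi^2)\\
&\ge\alpha_0+(4-14\eta)s^2,
\end{aligned}
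$$
because $N/s$ and $s/r$ are large. By the min–max principle, $\sigma_r(Y)^2\ge\alpha_0+(4-14\eta)s^2$.

Since $\tilde Z$ has rank $r-1$, the range of $V_0$ contains a unit vector $v$ with $\tilde Zv=0$. For this vector, (5.13) and (5.14) give
$$
\sigma_r(Y)^2\le\|Yv\|^2\le(2s|v_0|+\eta s)^2+\alpha_0+\eta s^2
\le\alpha_0+4s^2|v_0|^2+6\eta s^2 .
$$
Comparing the two bounds, $\|P_{V_0}^\perp e_0\|^2\le1-|v_0|^2\le5\eta$. $\square$

### 5.4. Proof of Lemma 5.4

Let $J_0\in(s/16,s/8]$ be a power of two, and put $\mathcal K=\{j:w_j<J_0\}$. Then $|\mathcal K|\le s/4$. By independence and concentration on the sphere, with probability at least $1-ne^{-cs}\ge1-n^{-3}$,
$$
\operatorname{dist}^2\big(b_j,\operatorname{span}\{b_i:i\in\mathcal K,\ i\ne j\}\big)\ge s/2\quad\text{for all }j. \tag{5.16}
$$

Let $\Pi'$ be the projection onto the span of the $E_j$ with $j\notin\mathcal K$. For $M$ of rank at most $r$, Lemma 5.1 gives
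$$
s\|\Pi'M\|_F^2\le\|M\|_F^2+\sum_{I:\,J\ge J_0}\|M\|_*\|\mathcal E_IM\|\lesssim\|M\|_F^2 .
$$
Hence $\|\Pi'M\|_F\le\|M\|_F/4$.

Put $m=\|S-\Pi S\|_F$ and $S'=\Pi'S$. Let $\Psi$ project every block onto the orthogonal complement of $\operatorname{span}\{b_j:j\in\mathcal K\}$. Then $\Psi S$ has rank at most $r$, and $\|\Psi S-\Psi S'\|_F\le m$. By (5.16),
$$
\tfrac12\|S'\|_F^2\le\langle S',\Psi S'\rangle
\le\|S'\|_F\big(m+\|\Pi'\Psi S\|_F\big)
\le\|S'\|_F\Big(m+\frac{\|S'\|_F+m}4\Big).
$$
Thus $\|S'\|_F\le5m$.

Let $p'$ be the normalized component of $b_0$ orthogonal to the $b_j$ with $j\in\mathcal K\setminus\{0\}$. By (5.16), $|p^*p'|\ge1/\sqrt2$. The vector $S^*(e_0\otimes p')$ lies in the range of $V$, and it is within $6m$ of $\bar z(p^*p')e_0$. Hence
$$
\|P_V^\perp e_0\|\le9m/|z|.
$$
Similarly, $Se_0$ lies in the range of $U$ and is within $\|S-zE_0\|_F$ of $z(e_0\otimes p)$. Hence
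$$
\|P_U^\perp(e_0\otimes p)\|\le\|S-zE_0\|_F/|z|.
$$
The product of the two left-hand sides is $\|E_0-\mathcal P_{\mathfrak T}E_0\|_F$. $\square$

## 6. Conclusion

FIHT-VHL recovers all admissible signals from $\kappa^2sr^2$ samples up to logarithms. When $s$ is large compared with $\kappa$ and $r$, it can diverge below that order, even where the data determine the signal. It remains open whether divergence occurs with high probability for a signal fixed in advance, and what the threshold is when $\kappa^2$ exceeds $s$.
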